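# Minimax Estimation of Generalized Jensen–Shannon Divergence Between Surprisal Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a row-aggregated $f$-divergence, such as the generalized Jensen–Shannon (GJS) divergence, between two $k$-state transition matrices from $N$ transitions of each source. For Markov chains with bounded mixing time and stationary probabilities at least $c/k$, Chen and Khisti (2025) bound the plug-in error by $\tilde O(\sqrt{k^3/N})$. We show that the minimax error on this class has exact order
$$\min\Big\{1,\ \frac{k^2}{N\log k}+\sqrt{\frac kN}\Big\},$$
and that the plug-in error has the same form without the logarithm. We then remove the Markov assumption, which quantization generally destroys. For stationary sources with polynomial mixing on a time scale $\tau$, the minimax error has order $\min\{1,\tau k^2/(N\log k)+\sqrt{\tau\kappa/N}\}$, where $\kappa-1$ bounds the $\chi^2$-divergence between the marginals. The optimal estimator evaluates a high-degree polynomial on separated blocks of data, and its variance analysis uses only the covariance of a block. Under an $O(1/k)$ discretization error, the total error improves from $\tilde O(N^{-1/5})$ to $O(N^{-1/3})$. For bounded $\kappa$ it improves to $(N\log N)^{-1/3}$, which is optimal.

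## 1 Introduction

Reference-based detectors of machine-generated text compare a passage with fixed corpora of human and machine writing. SurpMark (Chen and Khisti, 2025) quantizes token surprisals into $k$ states, counts transitions between states, and compares transition matrices by GJS divergence. Finer bins retain more of the difference between the sources but leave fewer observations per transition. Choosing $k$ therefore requires knowing how well the divergence can be estimated.

The main theorem of Chen and Khisti (2025, Theorem 3.2) addresses this question. It assumes that both state sequences are first-order Markov chains with bounded mixing and $\pi_{\min}\ge c/k$. Read in expectation, as in its proof, it bounds the plug-in error by a constant times
$$\log N\sqrt{\frac{k^3\log(kN)}{N}}+\frac{k^3}{N}\log\Big(1+\frac Nk\Big)+\frac{k}{\sqrt N}.\tag{1}$$
Two questions remain. The first is the true rate, since (1) comes with no lower bound. The second is the role of the Markov assumption: even if the real-valued surprisals form a Markov chain, their quantization usually does not.

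In this paper we answer both questions, with upper and lower bounds that match for every sample size.

### 1.1 Main Contributions

- We bound the plug-in error for general mixing sources. This removes a factor $k$ and all logarithms from the two leading terms of (1) (Theorem 3.3).
- We construct a block-polynomial estimator that gains a further factor $\log k$ in the bias without any Markov structure (Theorem 3.4).
- We prove that both bounds are sharp jointly in $k,N,\tau$ and $\kappa$. They remain sharp for first-order chains with bounded mixing time (Theorem 3.5).
- We derive the resulting bin count and the minimax rate for the divergence between the unquantized kernels (Corollary 3.7).

On the class considered by Chen and Khisti, the comparison is as follows. Errors are capped at a constant.

| | Expected error | Length needed for small constant error |
|---|---|---|
| Plug-in, bound (1) | $\tilde O(\sqrt{k^3/N})$ | $\tilde O(k^3)$ |
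| Plug-in, this paper | $\Theta(k^2/N+\sqrt{k/N})$ | $\Theta(k^2)$ |
| Minimax, this paper | $\Theta(k^2/(N\log k)+\sqrt{k/N})$ | $\Theta(k^2/\log k)$ |

### 1.2 Related Work

Earlier results divide into those for independent samples and those for dependent samples. For independent samples, Pillutla et al. (2023) analyze plug-in estimates of quantized $f$-divergences, and (1) extends their argument. Valiant and Valiant (2011) showed that entropy can be estimated with a logarithmic saving over the plug-in. Jiao et al. (2015) and Wu and Yang (2016) obtained the minimax rate by polynomial approximation and moment matching. Han et al. (2016) and Bu et al. (2018) carried that method over to divergences. These analyses use the Poisson or multinomial law of the counts.

For dependent samples, the closest work is Han et al. (2018). They obtain the rate $k^2/(N\log k)$ for the entropy rate of a reversible chain, within a range of sample sizes and relaxation times. Their proof represents the successors of each state as independent draws, which requires the Markov property. Our problem also involves two stationary laws, and their mismatch produces the term $\sqrt{\tau\kappa/N}$.

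We take polynomial approximation and moment matching from the works above, and we borrow several other tools:

- Multilinear estimation from independent base estimates appears in Koltchinskii and Li (2023), for Taylor polynomials of fixed degree. Chang and Kuchibhotla (2026) study a U-statistic version.
- The orthogonal decomposition of U-statistics is due to Hoeffding (1948), and our blocking argument is the standard one (Yu, 1994).
- Chebyshev extrapolation to the origin underlies the support-size bounds of Wu and Yang (2019).
- Nakul et al. (2026) use persistent latent labels to obtain a mixing-time factor in a lower bound for a different problem.

The main new step is a variance bound, from block covariances alone, for a global polynomial of degree of order $\sqrt{(N/\tau)\log k}$. This lets the logarithmic gain survive when the law of the counts is unknown.

## 2 The Block-Polynomial Estimator: Detailed Methodology

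**Target functional.** We observe $a^P_0,\dots,a^P_N$ and $a^Q_0,\dots,a^Q_N$ from two independent stationary processes on $[k]$, with $k\ge2$. Put
$$P_{sa}=\Pr[a_0^P=s,\ a_1^P=a],\qquad p_s=\sum_aP_{sa},\qquad M_P(a|s)=P_{sa}/p_s,$$
and define $Q_{sa},q_s,M_Q$ likewise. For a convex generator $f$, let $\psi(x,y)=yf(x/y)$, extended continuously to $[0,\infty)^2$, and let $D_f(\mu,\nu)=\sum_a\psi(\mu_a,\nu_a)$. The functional in (1) is
$$\mathcal D=\sum_sq_s\,D_f\big(M_P(\cdot|s),M_Q(\cdot|s)\big)=\sum_{s,a}\psi(w_sP_{sa},Q_{sa}),\qquad w_s=\frac{q_s}{p_s}.\tag{2}$$
The plug-in estimator $\hat{\mathcal D}_{\rm plug}$ substitutes empirical frequencies into the first expression. An unvisited row $s$ is set to the point mass at $s$.

**Splitting into blocks.** Let $\tau$ be the mixing scale of Assumption 3.2 below, and write
$$n=N/\tau$$
for the effective length. The construction applies when
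$$k\ge200\qquad\text{and}\qquad k^2/\log k\le n\le k^4.\tag{3}$$
Outside this range we set $\hat{\mathcal D}_{\rm poly}=\hat{\mathcal D}_{\rm plug}$.

Let $d$ be the largest power of two not exceeding $\sqrt{n\log k}/100$, and let $\ell=\lfloor N/(4d)\rfloor$. Under (3), $d\ge2$ and $\ell\ge1$. For $b=0,\dots,2d-1$, let $\hat P^{(b)}$ and $\hat Q^{(b)}$ be the empirical pair laws of the windows $a_{2b\ell},\dots,a_{(2b+1)\ell}$ in the two sequences.

**Estimating the row weights.** Let $\hat p$ and $\hat q$ be the row sums of the averages of the first $d$ block matrices. Set
$$\hat w_s=\frac{\hat q_s}{\max\{\hat p_s,\ c/(2k)\}},$$
where $c$ is the constant in Assumption 3.2.

**Polynomial approximation.** Let $S_j$ be the degree-$j$ partial sum of the Chebyshev expansion on $[0,2]$. Let $V_m=m^{-1}\sum_{j=m}^{2m-1}S_j$ be the de la Vallée Poussin operator. Applying $V_{d/2}$ in both variables to $(x,y)\mapsto\psi(wx,y)$ gives a polynomial $G_{w,d}$ of degree less than $d$ in each variable.

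**Multilinear evaluation.** For a polynomial $G$ of degree at most $d$ in each variable, define $G^\sharp(x_1,\dots,x_d;y_1,\dots,y_d)$ by the substitution
$$x^iy^j\ \longmapsto\ \binom di^{-1}\binom dj^{-1}e_i(x_1,\dots,x_d)\,e_j(y_1,\dots,y_d),$$
where $e_i$ is the elementary symmetric polynomial. The estimator $\hat{\mathcal D}_{\rm poly}$ is the projection onto $[0,2]$ of
$$\tilde{\mathcal D}=\sum_{s,a}G^\sharp_{\hat w_s,d}\big(\hat P^{(d)}_{sa},\dots,\hat P^{(2d-1)}_{sa};\ \hat Q^{(d)}_{sa},\dots,\hat Q^{(2d-1)}_{sa}\big).\tag{4}$$

## 3 Analysis

**Scope of the model.** The matrices $M_P$ and $M_Q$ are one-step conditional laws. They are defined whether or not the sources are Markov, and our upper bounds do not assume that they are. All proofs are in Appendix A.

### 3.1 Analysis Under Uniform Mixing

**Assumption 3.1.** The generator $f\in C^2(0,\infty)$ satisfies $f(1)=f'(1)=0$ and $0\le f''(t)\le\min\{t^{-1},t^{-2}\}$.

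Up to scaling $f$, this is the second-derivative condition of Pillutla et al. (2023), which Chen and Khisti also impose. The normalization $f'(1)=0$ does not change $D_f$. For GJS with mixture weight $\omega\in(0,1)$,
$$f''(t)=\frac{\omega(1-\omega)}{t(\omega t+1-\omega)},$$
so the assumption holds for every weight.

For a stationary process, let $\phi(t)$ be the supremum of $|\Pr(F\mid E)-\Pr(F)|$ over $E\in\sigma(a_u:u\le0)$ with $\Pr(E)>0$ and $F\in\sigma(a_u:u\ge t)$.

**Assumption 3.2.** Fix $c\in(0,1]$. For some $\tau\ge1$ and $1\le\kappa\le k/c$:

1. both sources satisfy $\phi(t)\le(\tau/t)^3$ for all $t\ge1$;
2. $\min_s\min\{p_s,q_s\}\ge c/k$;
3. $\sum_sq_s^2/p_s\le\kappa$.

Write $\mathcal C(k,\tau,\kappa)$ for this class of pairs of sources.

When $\kappa=k/c$, condition 3 follows from condition 2. Any function of a stationary Markov chain with total-variation mixing time $t_{\rm mix}$ has $\phi(t)\le2^{-\lfloor t/t_{\rm mix}\rfloor}$, so condition 1 holds with $\tau=3t_{\rm mix}$. The class therefore contains the chains of Chen and Khisti, and also quantizations of uniformly ergodic real-valued chains.

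### 3.2 Discretization–Estimation Tradeoff

We first bound the statistical error of the two estimators.

**Theorem 3.3 (Plug-in estimator).** Under Assumptions 3.1 and 3.2, with $C$ depending only on $c$,
$$\mathbb E|\hat{\mathcal D}_{\rm plug}-\mathcal D|\le C\Big(\frac{\tau k^2}{N}+\sqrt{\frac{\tau\kappa}{N}}\Big).$$

**Theorem 3.4 (Block-polynomial estimator).** Under Assumptions 3.1 and 3.2, with $C$ depending only on $c$,
$$\mathbb E|\hat{\mathcal D}_{\rm poly}-\mathcal D|\le C\Big(\frac{\tau k^2}{N\log k}+\sqrt{\frac{\tau\kappa}{N}}\Big).$$

Both errors are also at most $2$. The next result shows that neither bound can be improved in order.

**Theorem 3.5 (Lower bounds).** Let $f$ satisfy Assumption 3.1 and $f''(1)>0$. Let $c\le1/6$, $k\ge6$, $\tau\ge24$, $2\le\kappa\le k/c$ and $N\ge1$. There is $c'>0$, depending only on $f$ and $c$, such that
$$\inf_{\hat{\mathcal D}}\ \sup_{\mathcal C(k,\tau,\kappa)}\mathbb E|\hat{\mathcal D}-\mathcal D|\ge c'\min\Big\{1,\ \frac{\tau k^2}{N\log k}+\sqrt{\frac{\tau\kappa}N}\Big\},\tag{5}$$
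$$\sup_{\mathcal C(k,\tau,\kappa)}\mathbb E|\hat{\mathcal D}_{\rm plug}-\mathcal D|\ge c'\min\Big\{1,\ \frac{\tau k^2}{N}+\sqrt{\frac{\tau\kappa}N}\Big\}.\tag{6}$$
The hard sources are functions of finite Markov chains. For $\tau=24$ they are themselves ergodic first-order chains with $t_{\rm mix}\le10$.

**Remark 3.6.** Take $\kappa=k/c$. The three theorems then give the table in Section 1.1 for Markov chains with any fixed mixing-time bound of at least $10$. The term $\sqrt{k/N}$ arises because a row can have constant weight under $Q$ while $P$ visits it only about $N/k$ times.

**Balancing two errors.** Let $\mathcal D_\infty$ be the analogue of (2) for real-valued sources. It is the $f$-divergence between their one-step conditional laws, averaged over the marginal of $Q$. Let $\mathcal D_k$ be its value after quantization into $k$ bins.

Chen and Khisti balance (1) against $|\mathcal D_\infty-\mathcal D_k|=O(1/k)$. Up to logarithms, this gives $k\asymp N^{1/5}$ and total error $N^{-1/5}$. Under the same hypotheses, Theorem 3.3 bounds the total error by $O(1/k+k^2/N+\sqrt{k/N})$. The unchanged plug-in estimator with $k\asymp N^{1/3}$ therefore has error $O(N^{-1/3})$.

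When $\kappa$ is bounded, we can identify the optimal total error among all procedures, including those that do not quantize.

**Corollary 3.7.** Fix $f$ and $c$ as in Theorem 3.5, and fix $\kappa\ge2$, $C_0>0$ and $0<\gamma<2$. Consider pairs of independent stationary sources on $[0,1)$ such that:

- $\phi(t)\le(\tau/t)^3$ for both sources, where $\tau\ge24$;
- the marginal densities satisfy $\rho_P,\rho_Q\ge c$ and $\int\rho_Q^2/\rho_P\le\kappa$;
- equal-width bins give $|\mathcal D_\infty-\mathcal D_k|\le C_0k^{-\gamma}$ for $k=2,4,8,\dots$

As $n=N/\tau\to\infty$, the minimax expected error for $\mathcal D_\infty$ from the unquantized sequences is
$$\Theta\big((n\log n)^{-\gamma/(2+\gamma)}\big).$$
It is attained by $\hat{\mathcal D}_{\rm poly}$ with $k\asymp(n\log n)^{1/(2+\gamma)}$. In particular, $\gamma=1$ gives the rate $(n\log n)^{-1/3}$.

## 4 Conclusion

We determined the minimax and plug-in errors for the divergence between transition matrices, with their dependence on the number of bins, the length, the mixing scale and the mismatch of the marginals. The logarithmic gain from polynomial approximation requires neither independent samples nor a Markov model. The bounds support about $N^{1/3}$ bins in place of $N^{1/5}$.

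**Limitations.** The results concern estimation of (2) and make no claim about detection accuracy on real text. The quantizer is fixed independently of the data, and the decay of the discretization error is a hypothesis. The optimal estimator uses $\tau$ and $c$. Its constants are not optimized, and for small $k$ it is simply the plug-in. Sharpness for growing $\tau$ is proved for the mixing class, and is not claimed for its subclass of exactly first-order chains.

## Appendix A: Theoretical Analysis

### A.1 Problem Setup

Throughout, $n=N/\tau$, and logarithms are natural unless marked. Constants in upper bounds depend only on $c$. Constants in lower bounds may also depend on $f$. The norm $\|\cdot\|$ is the supremum norm on $[0,2]$ or $[0,2]^2$, and $(d)_i=d!/(d-i)!$.

Call a nonnegative random vector $X$ **$v$-regular** if
$$\operatorname{Cov}(X)\preceq v\operatorname{diag}(\mathbb EX).$$
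The row sums of a $v$-regular array are $v$-regular. A coordinate with mean zero vanishes almost surely, and we omit terms that have such a mean in the denominator.

### A.2 Auxiliary Results from Literature

**Lemma A.1 (Ibragimov, 1962).** If $U$ and $V$ are square-integrable and measurable with respect to $\sigma(a_u:u\le0)$ and $\sigma(a_u:u\ge t)$ respectively, then $|\operatorname{Cov}(U,V)|\le2\sqrt{\phi(t)\,\mathbb EU^2\,\mathbb EV^2}$.

**Lemma A.2 (Ditzian and Totik, 1987, Theorems 2.1.1 and 7.2.1).** Let $E_m(g)$ be the error of best uniform approximation on $[0,2]$ by polynomials of degree at most $m$. There is an absolute constant $C$ such that, for $g\in C[0,2]\cap C^2(0,2)$ and $m>2$,
$$E_m(g)\le Cm^{-2}\sup_{0<x<2}x(2-x)|g''(x)|.$$

**Lemma A.3 (classical; see DeVore and Lorentz, 1993).**

(a) For continuous $g$, $\|V_mg\|\le3\|g\|$ and $\|g-V_mg\|\le4E_m(g)$.

(b) If $H$ is a polynomial of degree at most $m$, then $|H(1+\cos(\vartheta+\mathrm i t))|\le e^{m|t|}\|H\|$ for real $\vartheta,t$.

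### A.3 Auxiliary Results

**Lemma A.4.** The function $\psi$ is convex and positively homogeneous of degree one. Moreover:

(a) $0\le\psi(x,y)\le|x-y|$.

(b) For $x>0$, we have $0\le\psi_{xx}\le1/x$, $x\psi_x^2\le x+y$ and $x|\psi_x|\le x+y$. The same bounds hold with the variables exchanged.

(c) For $x,y,x',y'\ge0$,
$$\big|\psi(x',y')-\psi(x,y)-\psi_x(x,y)(x'-x)-\psi_y(x,y)(y'-y)\big|\le\frac{2(x'-x)^2}{x}+\frac{2(y'-y)^2}{y}.$$
If $x=0$, we require $x'=0$ and omit the terms in $x'-x$. The same convention applies to $y$.

*Proof.* The conjugate $f^*(t)=tf(1/t)$ also satisfies Assumption 3.1, and $\psi(x,y)=xf^*(y/x)$. This gives the symmetry between the variables.

Integrating $f''$ gives $|f'(t)|\le\log(1/t)$ for $t\le1$ and $0\le f'(t)\le1$ for $t\ge1$. Hence $f(0)\le1$, and convexity gives $0\le f(t)\le1-t$ on $[0,1]$. This proves (a).

For (b) with $y>0$, use $\psi_x=f'(x/y)$, $\psi_{xx}=f''(x/y)/y$ and $t\log^2(1/t)\le1$ on $(0,1]$. For $y=0$, use $\psi(x,0)=xf^*(0)$.

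For (c), the Hessian is positive semidefinite, so it is at most twice its diagonal. Apply Taylor's formula with integral remainder, together with (b) and the inequality $x+t(x'-x)\ge(1-t)x$ for $t\in[0,1]$. ∎

By (a), $D_f$ and $\mathcal D$ take values in $[0,2]$.

**Lemma A.5.** The empirical pair law of $\ell$ consecutive transitions is unbiased and $(13\tau/\ell)$-regular.

*Proof.* Unbiasedness follows from stationarity. For a function $g$ on pairs, Lemma A.1 bounds the variance of its empirical average by
$$\frac{\mathbb Eg^2}{\ell}\Big(3+2\sum_{t\ge1}\min\{1,2(\tau/t)^{3/2}\}\Big).$$
The sum is at most $\tau+\int_\tau^\infty2(\tau/t)^{3/2}\,dt=5\tau$. ∎

The next lemma handles the random row normalization in both estimators.

**Lemma A.6 (Linearization).** Let $X,Y,x,y$ be $v$-regular with means $P,Q,p,q$. They may be dependent. Define $\delta_s\ge0$ by
$$\delta_s^2=\sum_a\frac{(X_{sa}-P_{sa})^2}{p_sP_{sa}}+\sum_a\frac{(Y_{sa}-Q_{sa})^2}{q_sQ_{sa}}+\frac{(x_s-p_s)^2}{p_s^2}+\frac{(y_s-q_s)^2}{q_s^2}.$$
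Let $W_s\ge0$ be random variables that equal $\sum_a\psi(y_sX_{sa}/x_s,Y_{sa})$ on $\{\delta_s\le1/2\}$. Then
$$\mathbb E\Big|\sum_sW_s-\mathcal D\Big|\le C\sqrt{v\kappa}+C\sum_sq_s\mathbb E\delta_s^2+\sum_s\mathbb E\big[W_s\mathbf 1\{\delta_s>1/2\}\big].$$

*Proof.* Fix $s$. Write $\mu=M_P(\cdot|s)$, $\nu=M_Q(\cdot|s)$, and
$$\xi=X_{s\cdot}/p_s,\qquad\eta=Y_{s\cdot}/q_s,\qquad\xi_0=x_s/p_s,\qquad\eta_0=y_s/q_s.$$
Let $g_a=\psi_x(\mu_a,\nu_a)$ and $g'_a=\psi_y(\mu_a,\nu_a)$, with $g_a=0$ if $\mu_a=0$ and $g_a'=0$ if $\nu_a=0$. Put $\bar g=\langle g,\mu\rangle$. By Lemma A.4(b), each of $\sum_a\mu_ag_a^2$, $\sum_a\nu_a(g_a')^2$ and $\bar g^2$ is at most $2$. Define
$$L_s=\langle g,\xi-\mu\rangle+\langle g',\eta-\nu\rangle+\bar g(\eta_0-\xi_0).$$
Cauchy–Schwarz gives $|L_s|\le C\delta_s$.

Suppose $\delta_s\le1/2$, and let $r=\eta_0/\xi_0$. Then $|r-1|\le4\delta_s$ and $|r-1-(\eta_0-\xi_0)|\le4\delta_s^2$. Also,
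$$r\xi-\mu=(\xi-\mu)+(r-1)\mu+(r-1)(\xi-\mu).$$
It follows that $\sum_a(r\xi_a-\mu_a)^2/\mu_a\le C\delta_s^2$ and
$$\langle g,r\xi-\mu\rangle=\langle g,\xi-\mu\rangle+\bar g(\eta_0-\xi_0)+O(\delta_s^2).$$
By homogeneity, $W_s=q_s\sum_a\psi(r\xi_a,\eta_a)$. Lemma A.4(c) therefore gives
$$|W_s-q_sD_f(\mu,\nu)-q_sL_s|\le Cq_s\delta_s^2.$$
If $\delta_s>1/2$, the left side is at most $W_s+2q_s+Cq_s\delta_s\le W_s+Cq_s\delta_s^2$.

Finally, $\sum_sq_sL_s$ is a sum of four centered linear forms, one in each of $X,x,Y,y$. By regularity, the first two have variance at most $2v\sum_sw_s^2p_s\le2v\kappa$. The other two have variance at most $2v$. Summing over $s$ and taking expectations proves the lemma. ∎

**Lemma A.7 (Derivatives of polynomials).** If $H(x,y)$ has degree at most $m\ge1$ in each variable, then on $[0,1]^2$,
$$x^{i/2}y^{j/2}|\partial_x^i\partial_y^jH(x,y)|\le(em)^{i+j}\|H\|.$$

*Proof.* It suffices to prove the univariate bound and apply it to each variable in turn. Let $i\ge1$, $0<x\le1$ and $u=x-1$. Write a complex number as $z=1+\cos(\vartheta+\mathrm it)$. Then
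$$|z-x|^2=(\cos\vartheta-u\cosh t)^2+(1-u^2)\sinh^2t\ge xt^2.$$
Lemma A.3(b) gives $|H(z)|\le\|H\|\exp(m|z-x|/\sqrt x)$. Cauchy's estimate on the circle of radius $i\sqrt x/m$ about $x$ yields
$$|H^{(i)}(x)|\le i!\,i^{-i}(em/\sqrt x)^i\|H\|\le(em/\sqrt x)^i\|H\|.\qquad∎$$

**Lemma A.8 (Approximation).** Let $w\ge0$ and $\lambda=1+w$, and let $d\ge2$ be a power of two. On $[0,1]^2$, the polynomial $G=G_{w,d}$ satisfies
$$|G(x,y)-\psi(wx,y)|\le C\lambda/d^2,\tag{7}$$
$$x(\partial_xG)^2+y(\partial_yG)^2\le2\lambda(wx+y)+C\lambda^2/d^2,\tag{8}$$
$$x^{i/2}y^{j/2}|\partial_x^i\partial_y^jG|\le C\lambda(\log_2d)(ed)^{i+j-2}\qquad(i+j\ge2).\tag{9}$$

*Proof.* Let $g(x,y)=\psi(wx,y)$. Lemma A.4 gives $\|g\|\le2\lambda$, $x|g_{xx}|\le w$ and $y|g_{yy}|\le1$. Use a superscript for the variable on which an operator acts. By Lemmas A.2 and A.3(a),
$$\|g-G_{w,d}\|\le\|g-V^x_{d/2}g\|+3\|g-V^y_{d/2}g\|\le C\lambda/d^2.$$
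For $d\le4$, this follows directly from the bound on $\|g\|$. This proves (7).

Set $G_{w,1}=0$ and $H_l=G_{w,2^l}-G_{w,2^{l-1}}$ for $l\ge1$. Then $H_l$ has degree at most $2^l$ in each variable, and $\|H_l\|\le C\lambda4^{-l}$. Applying Lemma A.7 to each term of $G=\sum_{2^l\le d}H_l$ proves (9).

Next apply Lemma A.7 to $g-G=\sum_{2^l>d}H_l$. The series of $x$-derivatives converges locally uniformly for $x\in(0,1]$, and
$$\sqrt x\,|\partial_x(g-G)|\le C\lambda/d.$$
The same holds in $y$. Lemma A.4(b) gives $xg_x^2\le w(wx+y)$ and $yg_y^2\le wx+y$. These bounds prove (8). A term of (8) whose coordinate is zero vanishes. ∎

**Lemma A.9 (Variance from covariances).** Let $X^{(1)},\dots,X^{(d)},Y^{(1)},\dots,Y^{(d)}$ be independent $(dv)$-regular vectors, with $\mathbb EX^{(b)}=P$ and $\mathbb EY^{(b)}=Q$. For each coordinate $u$, let $G_u$ have degree at most $d$ in each variable. Put
$$U=\sum_uG_u^\sharp\big(X_u^{(1)},\dots,X_u^{(d)};Y_u^{(1)},\dots,Y_u^{(d)}\big).$$
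Then $\mathbb EU=\sum_uG_u(P_u,Q_u)$, and
$$\operatorname{Var}U\le\sum_u\sum_{i+j\ge1}\frac{(ev)^{i+j}}{i!\,j!}P_u^iQ_u^j\big(\partial_x^i\partial_y^jG_u(P_u,Q_u)\big)^2.$$

*Proof.* Write $g_u^{ij}=\partial_x^i\partial_y^jG_u(P_u,Q_u)$. We have the identity
$$G_u^\sharp=\sum_{I,J\subseteq[d]}\frac{g_u^{|I||J|}}{(d)_{|I|}(d)_{|J|}}\prod_{b\in I}(X_u^{(b)}-P_u)\prod_{b\in J}(Y_u^{(b)}-Q_u).$$
Indeed, both sides are affine in each argument and symmetric within each group. Such a polynomial is a linear combination of the products $e_ie_j$, so it is determined by its values when the arguments within each group coincide. There both sides equal $G_u$, by Taylor's formula.

Sum over $u$. The term $I=J=\emptyset$ is the claimed mean. Terms with different $(I,J)$ are orthogonal, by independence.

Fix $(I,J)$ with sizes $i,j$ and $i+j\ge1$. The covariance matrix of the products, indexed by $u$, is the entrywise product of the $i+j$ individual covariance matrices. By the Schur product theorem, $0\preceq A\preceq A'$ and $0\preceq B\preceq B'$ imply $A\circ B\preceq A'\circ B'$. The covariance matrix is therefore at most $(dv)^{i+j}\operatorname{diag}(P_u^iQ_u^j)$.

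There are $\binom di\binom dj$ such pairs $(I,J)$. Together they contribute at most
$$\frac{(dv)^{i+j}}{i!\,j!\,(d)_i(d)_j}\sum_uP_u^iQ_u^j(g_u^{ij})^2.$$
The claim follows from $(d)_i\ge(d!)^{i/d}\ge(d/e)^i$. ∎

### A.4 Proof of Theorem 3.3

Let $X,Y$ be the empirical pair laws of the full sequences, and let $x,y$ be their row sums. By Lemma A.5, they are $v$-regular with $v=13/n$.

Let $W_s$ be the contribution of row $s$ to $\hat{\mathcal D}_{\rm plug}$. On $\{\delta_s>1/2\}$,
$$W_s\le2y_s\le2q_s(1+\delta_s)\le12q_s\delta_s^2.$$
Regularity gives $q_s\mathbb E\delta_s^2\le v(k+1)(1+w_s)$. Since $\sum_sw_s\le k/c$, Lemma A.6 bounds the error by $C(\sqrt{\kappa/n}+k^2/n)$. ∎

### A.5 Proof of Theorem 3.4

If $k<200$, Theorem 3.3 suffices. It also suffices if $n>k^4$, since then $k^2/n\le n^{-1/2}$. If $n<k^2/\log k$, the trivial bound $2$ suffices. We may therefore assume (3). Put $v=104/n$, and note that $d^2\asymp n\log k$.

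**Step 1: independent blocks.** Successive windows are $\ell$ time steps apart, and $\ell\ge N/(8d)$. Conditional on the earlier windows, the law of a window is within $\phi(\ell)$ of its marginal law in total variation. Replacing all $4d$ windows by independent copies thus changes their joint law by at most
$$4d\,\phi(\ell)\le4d(8d/n)^3\le\frac{C\log^2k}{n}\le\frac{Ck^2}{n\log k}.$$
The loss of the clipped estimator is at most $2$, so we may assume the windows are independent. It then suffices to bound the error of the unclipped $\tilde{\mathcal D}$.

By Lemma A.5, each block matrix is $(dv)$-regular. The vectors $\hat p,\hat q$ are $v$-regular. They are independent of each other and of the blocks in (4).

**Step 2: error from the weights.** Let $W_s=\sum_a\psi(\hat w_sP_{sa},Q_{sa})$. Apply Lemma A.6 with $(X,Y,x,y)=(P,Q,\hat p,\hat q)$. Its hypothesis holds because $\delta_s\le1/2$ implies $\hat p_s\ge p_s/2\ge c/(2k)$. Here $q_s\mathbb E\delta_s^2\le v(1+w_s)$.

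By Lemma A.4(a),
$$W_s\le q_s+\hat w_sp_s\le q_s+2\hat q_s+\frac{2k}{c}\hat q_sp_s\mathbf 1\{\hat p_s<p_s/2\}.$$
On $\{\delta_s>1/2\}$, the first two terms are at most $Cq_s\delta_s^2$. Chebyshev's inequality gives $\Pr[\hat p_s<p_s/2]\le4v/p_s$, so the last term has expectation at most $8kvq_s/c$. Hence
$$\mathbb E\Big|\sum_sW_s-\mathcal D\Big|\le C\big(\sqrt{\kappa/n}+k/n\big).\tag{10}$$

The same tail bound, together with $\mathbb E\hat q_s^2\le q_s^2+vq_s$ and $\sum_s\hat q_s^2\le1$, gives
$$\mathbb E\sum_s\hat w_s^2p_s\le\sum_s\mathbb E\hat q_s^2\Big(\frac4{p_s}+\frac{16k^2v}{c^2}\Big)\le C(\kappa+k^2/n).\tag{11}$$
With $\lambda_s=1+\hat w_s$, we also have the deterministic bounds
$$\sum_s\lambda_s\le k+2k/c,\qquad\sum_s\lambda_s^2\le Ck^2.\tag{12}$$

**Step 3: conditional bias.** By Lemma A.9, (7) and (12),
$$\Big|\mathbb E[\tilde{\mathcal D}\mid\hat w]-\sum_sW_s\Big|\le\frac{Ck\sum_s\lambda_s}{d^2}\le\frac{Ck^2}{n\log k}.\tag{13}$$

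**Step 4: conditional variance.** Insert (8) and (9) into Lemma A.9. For the terms of order at least two, use
$$\sum_{i+j\ge2}\frac{(ev)^{i+j}}{i!\,j!}(ed)^{2(i+j-2)}=\sum_{r\ge2}\frac{(2ev)^r}{r!}(ed)^{2r-4}\le(2ev)^2e^{2e^3vd^2}\le Cv^2\sqrt k.$$
The last step holds because $2e^3vd^2\le(208e^3/10^4)\log k<\frac12\log k$. Also $\log_2d\le C\log k$, by (3). We obtain
$$\operatorname{Var}(\tilde{\mathcal D}\mid\hat w)\le Cv\sum_s\lambda_s(\hat w_sp_s+q_s)+Ck\sum_s\lambda_s^2\Big(\frac v{d^2}+v^2\sqrt k\log^2k\Big).$$
We have $2\hat w_sp_s\le\hat w_s^2p_s+p_s$ and $2\hat w_sq_s\le\hat w_s^2p_s+q_s^2/p_s$. The first sum is therefore at most $2\sum_s\hat w_s^2p_s+2\kappa$. By (11) and (12),
$$\mathbb E\operatorname{Var}(\tilde{\mathcal D}\mid\hat w)\le C\Big(\frac\kappa n+\frac{k^{7/2}\log^2k}{n^2}\Big)\le C\Big(\frac\kappa n+\frac{k^4}{n^2\log^2k}\Big).\tag{14}$$
Adding (10), (13) and the square root of (14) proves the theorem. ∎

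### A.6 Proof of Theorem 3.5

Since $f''(1)>0$, we have $\psi(x,y)>0$ whenever $x\ne y$. Put $B=\psi(1,0)+\psi(0,1)>0$.

**Step 1: a family of sources.** Let $h=\lfloor k/3\rfloor\ge2$ and $\theta=24/\tau\le1$. Partition $[k]$ into sets $A_0,A_1,A_2$, where $A_1$ and $A_2$ are copies of $[h]$. Given a probability law $R$ on $[h]^2$, define a source as follows.

- A phase moves on $\{0,1,2\}$. From $0$ it goes to $0$ or $1$ with equal probability. From $1$ it goes to $2$, and from $2$ it goes to $0$.
- Whenever the new phase is $0$, a label in $[h]^2$ is redrawn from $R$ with probability $\theta$. Otherwise the label is kept.
- In phase $0$, the output is a fresh uniform element of $A_0$. In phase $i\in\{1,2\}$, it is the $i$th coordinate of the label, read in $A_i$.

In stationarity the phase has law $(1/2,1/4,1/4)$ and is independent of the label, which has law $R$. Let $R_1,R_2$ be the marginals of $R$. The output has total mass $1/2$ spread uniformly on $A_0$, and mass $R_i/4$ on $A_i$.

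If $P$ and $Q$ are built from $R$ and $R'$, then for every $\theta$,
$$4\mathcal D=D_f(R_1,R_1')+\sum_{s}R_1'(s)\,D_f\big(R(\cdot|s),R'(\cdot|s)\big).\tag{15}$$
The two terms come from the rows in $A_0$ and $A_1$. The rows in $A_2$ agree under the two sources.

From any state, the chain is in phase $0$ with a newly drawn label two steps later with probability at least $\theta/4$. Hence, for $t\ge2$,
$$\phi(t)\le(1-\theta/4)^{\lfloor t/2\rfloor}\le e^{-\theta t/12}\le6\Big(\frac{12}{\theta t}\Big)^3\le(\tau/t)^3.$$
The case $t=1$ is trivial. For $\theta=1$ and positive marginals, the output is an ergodic first-order chain. Its mixing time is at most $10$, because $(3/4)^5<1/4$.

The phases, redraw times and outputs in $A_0$ have a law that does not depend on $R$. Given these variables, a trajectory is a function of $K$ independent draws from $R$, where
$$\mathbb EK\le1+\theta N=1+24n.\tag{16}$$

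**Step 2: the term $\sqrt{\kappa/n}$.** Put
$$n_1=\max\{n,h\},\qquad\beta=\tfrac12\sqrt{\min\{\kappa,k\}/k},\qquad\delta=\tfrac1{20}\sqrt{h/n_1}.$$
Let $R_1$ be uniform, and let $R_1'(s)=(1-\beta)/h+\beta\mathbf 1\{s=1\}$. For $s\ne1$, let both conditional rows be uniform. In row $1$, take
$$R'(\cdot|1)=(1,0,\dots,0),\qquad R(\cdot|1)=(1-u,u,0,\dots,0),\qquad u\in\{\tfrac12,\tfrac12+\delta\}.$$

Write $\beta_1=R_1'(1)$, so that $\beta\le\beta_1\le\min\{3/4,\beta+1/h\}$. All four marginals are at least $1/(4h)$. All stationary probabilities are therefore at least $3/(16k)\ge c/k$. Since $R_2\ge1/(2h)$,
$$\sum_s\frac{q_s^2}{p_s}\le\frac12+\frac{1+\beta^2(h-1)}4+\frac{1+\beta_1^2(h-1)}2\le\frac32+\frac54\beta^2h\le\frac32+\frac{5\kappa}{48}\le\kappa.$$
Both pairs thus belong to $\mathcal C(k,\tau,\kappa)$.

The divergence in row $1$ is $\psi(1-u,1)+\psi(u,0)$. It is convex in $u$, zero at $0$ and positive at $1/2$. By (15), the two values of $\mathcal D$ differ by at least a constant times $\beta\delta$.

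By (16) and data processing, the KL divergence from the observation law at $u=1/2+\delta$ to that at $u=1/2$ is at most $(1+24n)\,4\delta^2/h\le1/4$. Pinsker's inequality and Le Cam's two-point method show that the minimax risk is at least a constant times
$$\beta\delta\asymp\sqrt{\kappa/\max\{n,h\}}.\tag{17}$$

**Step 3: two priors with equal moments.** In Steps 3–5, $k$ exceeds a sufficiently large constant $k_0$. All $o(\cdot)$ terms refer to $k\to\infty$ and are uniform in $n$. Set
$$\bar n=10^4\max\Big\{n,\frac{k^2}{\log k}\Big\},\qquad L=\lceil4\log k\rceil,\qquad\Lambda=\frac L{12\bar n},\qquad\Delta=\frac{h^2\Lambda}{L^2}.$$
Then $\Delta\le1$ and $\Delta\asymp\min\{1,k^2/(n\log k)\}$.

Let $z_0,\dots,z_L$ be the extremal points of the Chebyshev polynomial $T_L$ transplanted to $[L^{-2},1]$. Let $b_i$ be the value at $0$ of the $i$th Lagrange basis polynomial for these nodes. Then
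$$\sum_ib_iz_i^r=\mathbf 1\{r=0\}\qquad(0\le r\le L).$$
The $b_i$ alternate in sign. Interpolating the transplanted $T_L$ therefore gives
$$\sum_i|b_i|=T_L\Big(\frac{L^2+1}{L^2-1}\Big)=\cosh\Big(L\log\frac{L+1}{L-1}\Big)\le\cosh(2\log3)<5.$$
Put $\sigma_i=b_i/(5L^2z_i)$, so that $\sum_i|\sigma_i|\le1$.

Define laws $\Pi_+$ and $\Pi_-$ on $[0,\Lambda]^2$ as follows. Choose index $i$ with probability $|\sigma_i|$, and output $(0,0)$ with the remaining probability. Given $i$, under $\Pi_\pm$:

- if $\pm b_i>0$, output $(\Lambda z_i,0)$ or $(0,\Lambda z_i)$ with equal probability;
- otherwise, output $(\Lambda z_i/2,\Lambda z_i/2)$.

For any function $H$ that is homogeneous of degree $r$,
$$\int H\,d(\Pi_+-\Pi_-)=\Lambda^r\Big(\sum_i\sigma_iz_i^r\Big)\Big[\frac{H(1,0)+H(0,1)}2-H(\tfrac12,\tfrac12)\Big].$$
For monomials of degree $0$ or $1$, the bracket vanishes. For degrees $2,\dots,L$, the sum vanishes. The two laws thus share all moments of total degree at most $L$.

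Under both laws, the two coordinates have a common mean $m\le\Lambda/(2L^2)$. Taking $H=\psi$ gives
$$\int\psi\,d(\Pi_+-\Pi_-)=\frac{B\Lambda}{10L^2}.\tag{18}$$

Now draw $(X,Y)\sim\Pi_\pm$ and observe independent Poisson variables with means $x=\bar nX$ and $y=\bar nY$. Here $x+y\le L/12$. Expand the exponential in the probabilities $e^{-x-y}x^iy^j/(i!\,j!)$. Terms of total degree at most $L$ cancel between the priors. The absolute values of the terms of degree $r$ sum to $(2x+2y)^r/r!$. The two Poisson mixtures therefore have total variation distance at most
$$\sum_{r>L}\frac{(L/6)^r}{r!}\le\sum_{r>L}(e/6)^r\le2^{-L}.\tag{19}$$

**Step 4: separation of the functional.** Form $h\times h$ matrices $\Theta,\Theta'$ with diagonal entries $1/h$. Draw the off-diagonal pairs $(\Theta_{sa},\Theta'_{sa})$ independently from $\Pi_\pm$. Let $Z,Z'\ge1$ be the sums of all entries, and set $R=\Theta/Z$ and $R'=\Theta'/Z'$. Define
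$$\bar Z=1+h(h-1)m\le1+\frac\Delta2,\qquad F=\sum_{s,a}\psi(\Theta_{sa},\Theta'_{sa}),\qquad\zeta=\Lambda h^{7/4}=\frac{\Delta L^2}{h^{1/4}}=o(\Delta).$$

Let $\mathcal E$ be the event that $|F-\mathbb E_\pm F|\le\zeta$ and that every row and column sum of both matrices is within $\zeta/h$ of $\bar Z/h$. All the random summands lie in $[0,\Lambda]$. Hoeffding's inequality gives
$$\Pr(\mathcal E^c)\le(8h+2)e^{-2\sqrt h}=o(1).$$
On $\mathcal E$, all marginal probabilities of $R$ and $R'$ equal $(1+O(\zeta))/h$. The pair of sources then belongs to $\mathcal C(k,\tau,2)$.

Let $r_s,r_s'$ be the row sums of $\Theta,\Theta'$. Equation (15) becomes
$$4\mathcal D=D_f(R_1,R_1')+\frac1{Z'}\sum_{s,a}\psi\Big(\frac{r_s'}{r_s}\Theta_{sa},\Theta'_{sa}\Big).$$
On $\mathcal E$, the first term is $O(\zeta)$ by Lemma A.4(a). Since $x|\psi_x|\le x+y$, replacing each ratio $r_s'/r_s=1+O(\zeta)$ by $1$ changes the sum by $O(\zeta)$. Also $|Z'-\bar Z|\le\zeta$ and $F\le Z+Z'=O(1)$. With (18), it follows that on $\mathcal E$,
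$$\mathcal D=\mathcal D_\pm+O(\zeta),\qquad\text{where }\ \mathcal D_\pm=\frac{\mathbb E_\pm F}{4\bar Z}\ \text{ and }\ \mathcal D_+-\mathcal D_-\ge\frac{B\Delta}{120}.\tag{20}$$

**Step 5: reduction to testing.** Observe independent Poisson counts with means $\bar n\Theta_{sa}$ and $\bar n\Theta'_{sa}$. By (19), their laws under the two priors are within $h^22^{-L}=o(1)$ in total variation.

Listing the counted items in random order gives independent draws from $R$ and from $R'$. The numbers of draws are Poisson with means at least $\bar n$. Use these draws as labels to simulate the two trajectories of Step 1.

By (16) and Markov's inequality, a trajectory needs more than $\bar n/2$ labels with probability at most $0.005$. By Chebyshev's inequality, fewer than $\bar n/2$ are available with probability at most $4/\bar n$. Given $\Theta,\Theta'$, the simulated pair can thus be coupled to a true pair with failure probability at most $0.02$.

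Let an estimator have worst-case risk $\mathcal R$ on the class. Apply it to the simulated pair and compare its value with $(\mathcal D_++\mathcal D_-)/2$. By (20) and Markov's inequality, this test errs under each prior with probability at most
$$o(1)+0.02+\frac{300\,\mathcal R}{B\Delta}.$$
The two error probabilities sum to at least $1-o(1)$. Hence, for $k\ge k_0$,
$$\mathcal R\gtrsim\Delta\asymp\min\{1,\ k^2/(n\log k)\}.\tag{21}$$

We now combine (17) and (21).

- If $k\ge k_0$ and $n\ge h$, they give the two terms of (5).
- If $k\ge k_0$ and $n<h$, (21) is a positive constant.
- If $k<k_0$, (17) has order $\min\{1,n^{-1/2}\}$, as does the right side of (5).

This proves (5).

**Step 6: the plug-in estimator.** Take $R=R'$ with off-diagonal entries $\varepsilon=\min\{h^{-2},(2+48n)^{-1}\}$ and diagonal entries $1/h-(h-1)\varepsilon$. The marginals are uniform, so the pair is in the class, and $\mathcal D=0$.

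By (16), a given off-diagonal label $(s,a)$ is absent from the $P$-trajectory with probability at least $1/2$. In that case, the corresponding transition from $A_1$ to $A_2$ contributes $\psi(0,1)\hat Q_{sa}$ to the plug-in estimate, where $\hat Q$ is the empirical pair law. All other contributions are nonnegative. The trajectories are independent and $\mathbb E\hat Q_{sa}=\varepsilon/4$, so
$$\mathbb E\hat{\mathcal D}_{\rm plug}\ge\psi(0,1)\,h(h-1)\,\varepsilon/8\gtrsim\min\{1,k^2/n\}.$$
Together with (5), this proves (6). ∎

### A.7 Proof of Corollary 3.7

**Upper bound.** Quantization does not increase $\phi$, and each of the $k$ bins has mass at least $c/k$. Cauchy–Schwarz within each bin gives $\sum_sq_s^2/p_s\le\int\rho_Q^2/\rho_P\le\kappa$. By Theorem 3.4, the total error is at most
$$C_0k^{-\gamma}+C\Big(\frac{k^2}{n\log k}+\sqrt{\frac\kappa n}\Big).$$
Choose a power of two $k\asymp(n\log n)^{1/(2+\gamma)}$. The first two terms have the claimed order. The last is smaller because $\gamma<2$.

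**Lower bound.** Let $k$ be the largest power of two not exceeding $\varepsilon_0(n\log n)^{1/(2+\gamma)}$, where $\varepsilon_0>0$ is a small constant. Take the sources from Step 4 of Appendix A.6, and replace each output $s$ by an independent uniform point in the $s$th bin.

This randomization does not depend on the source, so it adds no information. It preserves the mixing bound. On $\mathcal E$, the resulting marginal densities satisfy the conditions of the corollary. The conditional densities are constant on products of bins, so $\mathcal D_j=\mathcal D_\infty=\mathcal D_k$ for every power of two $j\ge k$.

It remains to check the coarser partitions. Lemma A.4(a) and (2) give, for any pair of sources,
$$\mathcal D\le\|P-Q\|_1+\|p-q\|_1\le2\|P-Q\|_1.$$
Merging bins does not increase the right side. On $\mathcal E$, compare $R$ and $R'$ with the uniform law on the diagonal. For large $k$, this gives
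$$\|P-Q\|_1\le\|R-R'\|_1\le2(Z-1)+2(Z'-1)\le4\Delta.$$
For powers of two $j<k$, both $\mathcal D_j$ and $\mathcal D_\infty$ therefore lie in $[0,8\Delta]$.

For large $n$, we have $\Delta\asymp k^2/(n\log n)$, with constants independent of $\varepsilon_0$. A small enough $\varepsilon_0$ thus ensures $8\Delta\le C_0k^{-\gamma}\le C_0j^{-\gamma}$ for all $j<k$. On $\mathcal E$, the sources then belong to the class of the corollary. Step 5 of Appendix A.6 bounds the minimax risk below by a constant times
$$\Delta\asymp(n\log n)^{-\gamma/(2+\gamma)}.\qquad∎$$
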